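\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Finite length of interior methods with general proximal distances\\ for DC programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that bounded sequences of the interior subgradient and proximal linearized methods have finite length and converge to a critical point on definable (for instance, semialgebraic) constrained $DC$ problems. The proximal distance need not be Bregman, separable or definable; we require instead an upper bound on its induced distance. We also prove that every induced distance is a Bregman distance, and that every open convex set carries a proximal distance for which the bound holds.
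\end{abstract}

\section{Introduction}

Most methods for minimizing a $DC$ (difference of convex functions) function $f=g-h$ linearize $h$ and solve a regularized convex problem. With Euclidean regularization, the Kurdyka--\L ojasiewicz inequality gives convergence of the whole sequence for tame problems, even if both components are nonsmooth; see \cite{ABS,BanertBot,LPT}. Bregman versions of these methods are studied, for instance, in \cite{YHT}.

Interior methods handle a convex constraint by regularizing with a proximal distance $d$ in the sense of Auslender and Teboulle \cite{AT}. This class contains Bregman distances, $\varphi$-divergences and second-order homogeneous distances. After the work of Cruz Neto et al.\ \cite{CLSS}, Sousa J\'unior \cite{Sousa} studied two $DC$ algorithms with a general proximal distance. He obtains convergence of the whole sequence when $g$ is $\gamma$-strongly convex, $\nabla h$ is $L$-Lipschitz and $\gamma>L+1/2$ \cite[Theorem 3.2]{Sousa}. These hypotheses make $f$ strongly convex. For nonconvex $f$, \cite[Theorem 3.1]{Sousa} asserts only that accumulation points are critical. Its proof passes from an upper limit over the whole sequence to a prescribed subsequence, so we do not rely on it. The boundary is a known source of difficulty even for Bregman distances \cite{CLS,DingToh}.

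The closest results we know are those of Chen and So \cite{ChenSo}, for the Shannon entropy, and of Chen, Fan and So \cite{CFS}. The latter prove convergence up to the boundary for subanalytic sums of a smooth and a convex function. Their distance is the Bregman distance of a kernel $\sum_i\varphi(x_i)$ with closed domain, where $\varphi$ is $C^3$ and $1/\varphi''$ is globally subanalytic. Their analysis rescales subgradients by the Hessian of this kernel.

Here we prove finite length, convergence to a critical point, and rates for both algorithms of \cite{Sousa} on nonconvex definable problems (Theorem \ref{main}). The function $h$ may be nonsmooth, and so may $g$ in the proximal method. Unlike in \cite{ChenSo,CFS}, the distance need not be Bregman, separable, twice differentiable or definable. We ask that its induced distance satisfy an upper bound, called \textbf{(Hc)}, which cannot be omitted (Proposition \ref{counter}). The bound holds for the standard $\varphi$-divergences and second-order homogeneous distances. We show that every induced distance is a Bregman distance (Theorem \ref{structure}). As a consequence, on polyhedra \textbf{(Hc)} follows from the hypotheses of \cite{Sousa} whenever the induced distance is semialgebraic. Finally, we construct a distance satisfying \textbf{(Hc)} on every open convex set, with a closed formula on the positive definite cone.

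Section \ref{prelim} fixes the notation and recalls the tools. Section \ref{analysis} contains the algorithms, the results and their proofs. Section \ref{concl} discusses what remains open.

\section{Preliminary}\label{prelim}

For a convex function $\psi$ and $\xi\in\partial\psi(x)$ we write
$$B_\psi(z,x;\xi):=\psi(z)-\psi(x)-\langle\xi,z-x\rangle\ge0,$$
and we omit $\xi$ when $\psi$ is differentiable at $x$. Throughout, $g,h:\R^n\to\R$ are convex, $f=g-h$, and $C\subset\R^n$ is open, convex and nonempty. A polytope is a compact convex polyhedron, and $t_+:=\max\{t,0\}$.

\begin{definition}
A point $\bar x$ of a closed convex set $D$ is a critical point of $f$ in $D$ if some $v\in\partial g(\bar x)$ and $w\in\partial h(\bar x)$ satisfy $\langle v-w,z-\bar x\rangle\ge0$ for every $z\in D$.
\end{definition}

If $h$ is differentiable at such a point, then $f'(\bar x;z-\bar x)\ge0$ for every $z\in D$. In particular, $\bar x$ is then Clarke-critical in the sense of \cite{Sousa}. The next two definitions come from \cite{AT}.

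\begin{definition}
A proximal distance on $C$ is a function $d:\R^n\times C\to[0,+\infty]$ such that, for each $x\in C$, the function $d(\cdot,x)$ is convex, lower semicontinuous, level bounded, $C^1$ on $C$ and zero at $x$, its domain lies in $\bar C$, and the domain of its subdifferential is $C$.
\end{definition}

The gradient of $d(\cdot,x)$ is denoted by $\nabla_1d(\cdot,x)$. It vanishes at the minimizer $x$.

\begin{definition}
We say that $H:C\times C\to[0,\infty)$ is induced by $d$, and write $(d,H)\in\Phi(C)$, if for all $x,y,z\in C$,
\begin{description}
\item[(H1)] $H(x,x)=0$;
\item[(H2)] $\langle z-y,\nabla_1d(y,x)\rangle\le H(z,x)-H(z,y)$.
\end{description}
We write $(d,H)\in\Phi(\bar C)$ if, in addition, $H$ maps $\bar C\times C$ into $[0,\infty)$ and, for every $z\in\bar C$, \textbf{(H2)} holds and $H(z,\cdot)$ is level bounded. Such a pair belongs to $\Phi_+(\bar C)$ if, for $z\in\bar C$ and bounded $\{y^k\}\subset C$, one has $H(z,y^k)\to0$ exactly when $y^k\to z$.
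\end{definition}

\begin{remark}[see \cite{AT,ATB}]\label{examples}
Let $C=(0,\infty)^n$, and let $\varphi$ be closed and convex, $C^1$ on $(0,\infty)$ and infinite on $(-\infty,0)$, with $\varphi(1)=0$ and $\varphi'(0+)=-\infty$.
\begin{description}
\item[\rm(i)] If $1-1/t\le\varphi'(t)\le\log t$, the $\varphi$-divergence $d(y,x)=\sum_ix_i\varphi(y_i/x_i)$ induces the Bregman distance of $\sum_ix_i\log x_i$. Examples are $\varphi(t)=t\log t-t+1$, $t-1-\log t$ and $2(\sqrt t-1)^2$.
\item[\rm(ii)] If $1-1/t\le\varphi'(t)\le t-1$, the second-order homogeneous distance $d(y,x)=\frac12\|y-x\|^2+\sum_ix_i^2\varphi(y_i/x_i)$ induces $H(z,x)=\|z-x\|^2$. The choice $\varphi(t)=t-1-\log t$ gives the logarithmic-quadratic distance.
\end{description}
\end{remark}

We fix an o-minimal structure on the real field and call its sets and functions \emph{definable}; see \cite{DM}. Semialgebraic sets are definable, and so is every set described from definable ones by a first-order formula. The structure is \emph{polynomially bounded} if each definable function of one variable grows at most polynomially at infinity. The semialgebraic and globally subanalytic structures are polynomially bounded. The structure $\R_{\exp}$ generated by the exponential is not.

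\begin{lemma}[see {\cite[Section 4]{DM}}]\label{omin}
\leavevmode
\begin{description}
\item[\rm(i)] A definable function on $(0,\varepsilon)$ is, on some smaller interval $(0,\varepsilon')$, of class $C^1$ and either constant or strictly monotone. In particular, it has a limit in $[-\infty,+\infty]$ at $0$. Its derivative is definable.
\item[\rm(ii)] A definable family of nonempty sets has a definable selection.
\item[\rm(iii)] In a polynomially bounded structure, a continuous definable function on a compact set is H\"older continuous.
\end{description}
\end{lemma}

\section{On the algorithms and convergence analysis}\label{analysis}

Let $(d,H)\in\Phi(C)$, and let $V$ be a closed convex set that meets $C$. We look for a critical point of $f$ in $\bar C\cap V$. The methods of \cite{Sousa} are the case $V=\R^n$; the set $V$ allows, for example, equality constraints. Both methods use step sizes $\lambda_k>0$ and start at some $x^0\in C\cap V$.

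\medskip
\noindent\textbf{Algorithm 1:} Choose $v^k\in\partial g(x^k)$, $w^k\in\partial h(x^k)$ and
$$x^{k+1}\in\operatorname{argmin}\left\{\lambda_k\langle v^k-w^k,z\rangle+d(z,x^k)\ :\ z\in C\cap V\right\}.$$

\noindent\textbf{Algorithm 2:} Choose $w^k\in\partial h(x^k)$ and
$$x^{k+1}\in\operatorname{argmin}\left\{g(z)-\langle w^k,z-x^k\rangle+d(z,x^k)/\lambda_k\ :\ z\in C\cap V\right\}.$$

We assume that the subproblems have solutions, as they do when $d(\cdot,x)$ grows superlinearly. In both methods, $x^{k+1}$ minimizes $q_k+d(\cdot,x^k)/\lambda_k$, where
\begin{equation}\label{model}
q_k(z):=\begin{cases}f(z)+B_h(z,x^k;w^k)-B_g(z,x^k;v^k)&\text{for Algorithm 1},\\ f(z)+B_h(z,x^k;w^k)&\text{for Algorithm 2}.\end{cases}
\end{equation}
The model $q_k$ is convex and $q_k(x^k)=f(x^k)$. We set
$$\pi_k:=f(x^k)-q_k(x^{k+1}),\qquad\tau_k:=\min\{1,\lambda_k\},\qquad T_k:=\sum_{j<k}\tau_j.$$

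\begin{remark}
By optimality, there is $u^k$ with $u^k-w^k\in\partial q_k(x^{k+1})$ and
$$\langle\lambda_k(u^k-w^k)+\nabla_1d(x^{k+1},x^k),z-x^{k+1}\rangle\ge0,\qquad z\in C\cap V.$$
Here $u^k=v^k$ in Algorithm 1, and $u^k\in\partial g(x^{k+1})$ in Algorithm 2. Hence \textbf{(H2)} gives
\begin{equation}\label{opt}
\lambda_k\langle u^k-w^k,z-x^{k+1}\rangle\ge H(z,x^{k+1})-H(z,x^k),\qquad z\in C\cap V.
\end{equation}
\end{remark}

Let $\rho\ge0$ be such that $h-\frac\rho2\|\cdot\|^2$ is convex. For Algorithm 1, assume that $g$ has a $\kappa$-Lipschitz gradient on $C$; this is equivalent to the Lipschitz condition on $\partial g$ in \cite[Proposition 3.1]{Sousa}. For Algorithm 2, assume nothing more on $g$ and put $\kappa=0$. We work under either of the following conditions.
\begin{description}
\item[(A)] $\rho>\kappa$ and $\inf_k\lambda_k>0$.
\item[(B)] $\sum_k\lambda_k=\infty$, $\lambda^+:=\sup_k\lambda_k<\infty$, and there is $\nu>\lambda^+(\kappa-\rho)_+$ such that $H(x^k,x^{k+1})\ge\frac\nu2\|x^k-x^{k+1}\|^2$ for all $k$.
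\end{description}
Condition \textbf{(A)} is the one used in \cite{Sousa}, without the upper bound on the steps. Condition \textbf{(B)} allows $\rho=0$ and vanishing steps. In both cases $T_k\to\infty$.

The second item below takes the place of the subgradient estimate used in Kurdyka--\L ojasiewicz arguments. The third is a standard averaging argument, as in \cite{AT,Sousa}.

\begin{proposition}\label{basic}
Under \textbf{(A)} or \textbf{(B)}, both algorithms have the following properties.
\begin{description}
\item[\rm(i)] There is $\sigma>0$ such that, for all $k$,
\begin{equation}\label{decrease}
f(x^k)-f(x^{k+1})\ge\sigma\max\left\{\pi_k,\ \|x^{k+1}-x^k\|^2/\tau_k\right\}.
\end{equation}
\item[\rm(ii)] For all $k$ and all $z\in C\cap V$,
\begin{equation}\label{compare}
\pi_k\ge\frac{f(x^k)-f(z)}2-\frac{H(z,x^k)+B_h(z,x^k;w^k)}{\tau_k}.
\end{equation}
\item[\rm(iii)] If $\{x^k\}$ converges, its limit is a critical point of $f$ in $\bar C\cap V$.
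\end{description}
\end{proposition}

\begin{proof}
(i) Convexity of $q_k$ and \eqref{opt} with $z=x^k$ give
$$\pi_k\ge\langle u^k-w^k,x^k-x^{k+1}\rangle\ge H(x^k,x^{k+1})/\lambda_k\ge0.$$
From \eqref{model},
$$f(x^k)-f(x^{k+1})\ge\pi_k+\frac{\rho-\kappa}2\|x^{k+1}-x^k\|^2.$$
Under \textbf{(A)} this proves \eqref{decrease}, because $\inf_k\tau_k>0$. Under \textbf{(B)} we have $\|x^{k+1}-x^k\|^2\le2\lambda_k\pi_k/\nu$, so the right-hand side is at least $(1-\lambda^+(\kappa-\rho)_+/\nu)\pi_k$. Since $\lambda_k\le\max\{1,\lambda^+\}\tau_k$, \eqref{decrease} follows again.

(ii) Let $y=(x^k+z)/2$, so that $y-x^k=z-y$. Convexity of $d(\cdot,x^k)$ and \textbf{(H2)} yield
$$d(y,x^k)\le\langle y-x^k,\nabla_1d(y,x^k)\rangle=\langle z-y,\nabla_1d(y,x^k)\rangle\le H(z,x^k).$$
Comparing $x^{k+1}$ with $y$ in the subproblem, and using $d\ge0$, we get
$$q_k(x^{k+1})\le q_k(y)+\frac{d(y,x^k)}{\lambda_k}\le\frac{f(x^k)+q_k(z)}2+\frac{H(z,x^k)}{\lambda_k}.$$
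Now use $q_k(z)\le f(z)+B_h(z,x^k;w^k)$.

(iii) Let $x^k\to\bar x$. The sequences $\{u^k\}$ and $\{w^k\}$ are bounded, and their distances to the compact convex sets $\partial g(\bar x)$ and $\partial h(\bar x)$ tend to zero. Put $\Lambda_N=\sum_{k<N}\lambda_k$. Along a subsequence, $\Lambda_N^{-1}\sum_{k<N}\lambda_k(u^k,w^k)$ therefore converges to some $(v,w)\in\partial g(\bar x)\times\partial h(\bar x)$. Summing \eqref{opt} gives
$$\Lambda_N^{-1}\sum_{k<N}\lambda_k\langle u^k-w^k,z-x^{k+1}\rangle\ge-\Lambda_N^{-1}H(z,x^0).$$
Since $\Lambda_N\to\infty$, we obtain $\langle v-w,z-\bar x\rangle\ge0$ for all $z\in C\cap V$. This set is dense in $\bar C\cap V$.
\end{proof}

To use \eqref{compare}, we need points $z$ that lower $f$ at a small cost. The next two lemmas find them on definable curves.

\begin{lemma}\label{arc}
Let $P$ be a polytope and let $\Psi:P\to\R$ be definable, convex and H\"older continuous. Let $x(s)\in P$ and $\xi(s)\in\partial\Psi(x(s))$ be definable functions of $s\in(0,\varepsilon)$. After decreasing $\varepsilon$, there is a definable, decreasing, integrable function $\mu$ on $(0,\varepsilon)$ with $\mu(s)\ge s^{-1/2}$ and
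$$B_\Psi(x(r),x(s);\xi(s))\le\mu(r)^2(s-r)^2,\qquad0<r<s<\varepsilon.$$
\end{lemma}

\begin{proof}
We decrease $\varepsilon$ finitely many times, using Lemma \ref{omin}(i). In particular, $x$, $\xi$ and $\Psi\circ x$ are $C^1$, and $x(s)\to x_0\in P$ as $s\downarrow0$. Since $P$ is bounded, there are $K>0$ and a rational $\alpha\in(0,1)$ with $|\Psi(y)-\Psi(z)|\le K\|y-z\|^\alpha$ on $P$.

We first choose coordinates adapted to the curve. Put $\zeta_1=x-x_0$. As long as $\zeta_i$ is not identically zero near $0$, define
$$e_i=\lim_{s\downarrow0}\frac{\zeta_i(s)}{\|\zeta_i(s)\|},\qquad a_i=\langle\zeta_i,e_i\rangle,\qquad\zeta_{i+1}=\zeta_i-a_ie_i.$$
The vectors $e_i$ are orthonormal, so the process stops after $p\le n$ steps. It gives
$$x(s)=x_0+\sum_{i=1}^pa_i(s)e_i,\qquad a_i>0,\qquad a_i\to0,\qquad a_{i+1}=o(a_i).$$
Each $a_i$ is definable, so $a_i'>0$ for small $s$.

We claim that $x(s)\pm\frac12a_i(s)e_i\in P$ for small $s$. Let $l\ge0$ be one of the finitely many affine inequalities that define $P$. Since $l(x(s))\ge0$, the first nonzero number in the list
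$$l(x_0),\ \langle\nabla l,e_1\rangle,\ \dots,\ \langle\nabla l,e_p\rangle,$$
if there is one, is positive. The corresponding term of $l(x(s))$ dominates the later ones, and still does so when $a_i$ is multiplied by $1/2$ or $3/2$. This proves the claim.

Put $b_i=\langle\xi,e_i\rangle$. The subgradient inequality at these two points gives $|b_i|\le2Ka_i^{\alpha-1}$. The definable ratio $b_i'/(a_i^{\alpha-1})'$ has a limit in $[-\infty,+\infty]$. As $a_i^{\alpha-1}\to\infty$, l'H\^opital's rule shows that $b_i/a_i^{\alpha-1}$ has the same limit, which is therefore finite. Hence, for some $K_1>0$,
\begin{equation}\label{hopital}
|b_i'|\le K_1a_i^{\alpha-2}a_i'.
\end{equation}

The function $t\mapsto\Psi(x(t))-\langle\xi(s),x(t)\rangle$ is minimal at $t=s$, so $(\Psi\circ x)'=\langle\xi,x'\rangle$. Put $A_i=a_i^{\alpha/2}$. By concavity, for $r<s$,
$$\tfrac\alpha2\,a_i(s)^{\alpha/2-1}(a_i(s)-a_i(r))\le A_i(s)-A_i(r).$$
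Together with \eqref{hopital}, these facts give
$$\frac{\partial}{\partial s}B_\Psi(x(r),x(s);\xi(s))=\sum_ib_i'(s)(a_i(s)-a_i(r))\le\frac{4K_1}{\alpha^2}\sum_iA_i'(s)(A_i(s)-A_i(r)).$$
Integrating from $r$ to $s$, and setting $\ell=\alpha^{-1}\sqrt{2K_1}\sum_iA_i$, we obtain
$$B_\Psi(x(r),x(s);\xi(s))\le\frac{2K_1}{\alpha^2}\sum_i(A_i(s)-A_i(r))^2\le(\ell(s)-\ell(r))^2.$$
The function $\ell$ is definable, bounded and nondecreasing. Thus $\mu(s)=\ell'(s)+s^{-1/2}$ is definable and integrable. It tends to $+\infty$ at $0$, so it is decreasing near $0$. Hence $\ell(s)-\ell(r)\le\mu(r)(s-r)$.
\end{proof}

We now make the estimate uniform by following the worst point of each level set. This is the idea behind Kurdyka's proof of his inequality \cite{Kurdyka}; see also the talwegs of \cite{BDLM}. Here it is applied without differentiating $f$.

\begin{lemma}\label{uniform}
Let $P$ and $\Psi$ be as in Lemma \ref{arc}. Let $X\subset P$ and $f|_X$ be definable, and let $f^*\in\R$. There are $\eta>0$ and a definable, decreasing, integrable function $m$ on $(0,\eta)$, with $m(s)\ge s^{-1/2}$, that has the following property. Whenever
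\begin{equation}\label{triple}
x\in X,\qquad f(x)=f^*+s,\qquad\xi\in\partial\Psi(x),\qquad0<\delta\le s/2,
\end{equation}
and $s<\eta$, some $z\in X$ satisfies $f(z)=f(x)-\delta$ and $B_\Psi(z,x;\xi)\le m(s)^2\delta^2$.
\end{lemma}

\begin{proof}
Let $E_s$ be the set of triples $(x,\xi,\delta)$ satisfying \eqref{triple}. If $E_s$ is empty for all small $s$, there is nothing to prove. Otherwise, by o-minimality, it is nonempty for all small $s$. With the convention $\inf\emptyset=+\infty$, define on $E_s$
$$c(x,\xi,\delta)=\min\left\{\frac1s,\ \inf\left\{\frac{\sqrt{B_\Psi(z,x;\xi)}}\delta\ :\ z\in X,\ f(z)=f(x)-\delta\right\}\right\},$$
and put $M(s)=\sup_{E_s}c\le1/s$. By Lemma \ref{omin}(ii), there is a definable choice $(x(s),\xi(s),\delta(s))\in E_s$ at which $c\ge M(s)-1$.

Apply Lemma \ref{arc} to $x(s)$ and $\xi(s)$. The point $z=x(s-\delta(s))$ of the same curve is admissible in the infimum, and $s-\delta(s)\ge s/2$. Therefore
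$$M(s)\le1+\mu(s/2)<m(s):=2+\mu(s/2).$$
Moreover $sm(s)\le\int_0^sm\to0$, so $m(s)<1/s$ for small $s$. For such $s$, the infimum itself is smaller than $m(s)$ at every triple of $E_s$.
\end{proof}

We can now state our assumption on the induced distance at a point $\bar x\in\bar C$.
\begin{description}
\item[(Hc)] There are an open ball $U$ centered at $\bar x$, a polytope $P\supset C\cap U$, and a definable, convex, H\"older continuous function $\psi:P\to\R$ such that
$$H(z,x)\le B_\psi(z,x;\xi)\qquad\text{for all }z,x\in C\cap U\text{ and }\xi\in\partial\psi(x).$$
\end{description}
This condition does not require $C$ to be polyhedral, nor $d$ or $H$ to be definable.

\begin{theorem}\label{main}
Let $C$, $V$ and $f$ be definable, and let $h$ either be definable or have a locally Lipschitz gradient. Let $\{x^k\}$ be generated by Algorithm 1 or Algorithm 2 under \textbf{(A)} or \textbf{(B)}. Suppose that it has an accumulation point $\bar x$ at which \textbf{(Hc)} holds. Then:
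\begin{description}
\item[\rm(i)] $\sum_k\|x^{k+1}-x^k\|<\infty$, $x^k\to\bar x$, and $\bar x$ is a critical point of $f$ in $\bar C\cap V$;
\item[\rm(ii)] $f(x^k)-f(\bar x)=o(1/T_k)$;
\item[\rm(iii)] if the structure is polynomially bounded, there is $\beta>0$ such that
$$\|x^k-\bar x\|=O(T_k^{-\beta}),\qquad f(x^k)-f(\bar x)=O(T_k^{-1-2\beta}).$$
\end{description}
\end{theorem}

\begin{proof}
By \eqref{decrease} and the continuity of $f$, the numbers $s_k:=f(x^k)-f(\bar x)$ decrease to $0$. If one of them is zero, \eqref{decrease} shows that the sequence is eventually constant, and Proposition \ref{basic}(iii) finishes the proof. So assume $s_k>0$ for all $k$.

Take $U$, $P$ and $\psi$ from \textbf{(Hc)}. If $h$ is definable, put $\Psi=\psi+h$. Otherwise put $\Psi=\psi+\frac L2\|\cdot\|^2$, where $L$ is a Lipschitz constant of $\nabla h$ on $P$. Let $\eta$ and $m$ be given by Lemma \ref{uniform} for $X=C\cap V\cap U$ and $f^*=f(\bar x)$.

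Suppose that $x^k\in U$ and $s_k<\eta$. Then $x^k$ is interior to $P$, so $\psi$ has a subgradient there. Adding $w^k$ or $Lx^k$ to it, according to the case, we get $\xi\in\partial\Psi(x^k)$ with
$$H(z,x^k)+B_h(z,x^k;w^k)\le B_\Psi(z,x^k;\xi),\qquad z\in X.$$
Let $\delta=\tau_k/(4m(s_k)^2)$, which is at most $s_k/4$. Inserting the point $z$ of Lemma \ref{uniform} into \eqref{compare} gives
$$\pi_k\ge\frac\delta2-\frac{m(s_k)^2\delta^2}{\tau_k}=\frac{\tau_k}{16m(s_k)^2}.$$
Hence \eqref{decrease} yields
\begin{equation}\label{two}
s_k-s_{k+1}\ge\frac{\sigma\tau_k}{16m(s_k)^2},\qquad s_k-s_{k+1}\ge\frac{\sigma\|x^{k+1}-x^k\|^2}{\tau_k}.
\end{equation}
Multiply these inequalities and take square roots. Since $m$ is decreasing,
\begin{equation}\label{length}
\|x^{k+1}-x^k\|\le\frac4\sigma m(s_k)(s_k-s_{k+1})\le\frac4\sigma\int_{s_{k+1}}^{s_k}m.
\end{equation}

We conclude with the trapping argument of \cite{ABS}. Choose $k_0$ such that $s_{k_0}<\eta$ and $\|x^{k_0}-\bar x\|+\frac4\sigma\int_0^{s_{k_0}}m$ is smaller than the radius of $U$. By induction, $x^k\in U$ and \eqref{length} holds for all $k\ge k_0$. Thus the sequence has finite length, it converges to $\bar x$, and
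\begin{equation}\label{tail}
\|x^k-\bar x\|\le\frac4\sigma\int_0^{s_k}m,\qquad k\ge k_0.
\end{equation}
Proposition \ref{basic}(iii) completes the proof of (i).

For (ii), the first inequality in \eqref{two} gives
$$\frac1{s_{k+1}}-\frac1{s_k}\ge\frac{s_k-s_{k+1}}{s_k^2}\ge\frac{\sigma\tau_k}{16(s_km(s_k))^2}.$$
As $s_km(s_k)\to0$ and $T_k\to\infty$, summation shows that $s_kT_k\to0$.

For (iii), apply Lemma \ref{omin}(iii) near $0$ to $sm(s)$, extended by zero at $0$. This gives $m(s)=O(s^{-\theta})$ for some $\theta\in(1/2,1)$. By convexity of $s\mapsto s^{1-2\theta}$ and \eqref{two}, there is $c>0$ such that, for large $k$,
$$s_{k+1}^{1-2\theta}-s_k^{1-2\theta}\ge(2\theta-1)s_k^{-2\theta}(s_k-s_{k+1})\ge c\tau_k.$$
Hence $s_k=O(T_k^{-1/(2\theta-1)})$. With \eqref{tail}, this proves (iii) for $\beta=(1-\theta)/(2\theta-1)$.
\end{proof}

Condition \textbf{(Hc)} compares $H$ with a Bregman distance, although \textbf{(H1)} and \textbf{(H2)} mention neither convexity nor continuity of $H$. We now show that they force $H$ to be a Bregman distance. A smooth, continuous-time analogue is the characterization of Hessian metrics by Alvarez, Bolte and Brahic \cite{ABB}.

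\begin{theorem}\label{structure}
Let $(d,H)\in\Phi(C)$ and $a\in C$. Then $\phi:=H(\cdot,a)$ is convex and $C^1$ on $C$, and $H=B_\phi$ on $C\times C$. If $(d,H)\in\Phi(\bar C)$, the lower semicontinuous extension of $\phi|_C$ is finite on $\bar C$.
\end{theorem}

\begin{proof}
Fix distinct $x,y\in C$. We first show that $F:=H(\cdot,x)-H(\cdot,y)$ is affine on $C$. Put $z_t=x+t(y-x)$, and choose $\varepsilon>0$ with $z_{-\varepsilon},z_{1+\varepsilon}\in C$. For $N\ge1$, let $x_i=z_{i/N}$, and for $0\le i<N$ define the affine functions
$$L_i(z)=\langle z-x_{i+1},\nabla_1d(x_{i+1},x_i)\rangle,\qquad M_i(z)=-\langle z-x_i,\nabla_1d(x_i,x_{i+1})\rangle.$$
Two applications of \textbf{(H2)} give
\begin{equation}\label{sandwich}
L_i\le H(\cdot,x_i)-H(\cdot,x_{i+1})\le M_i\quad\text{on }C.
\end{equation}
Thus $L^N:=\sum_iL_i\le F\le M^N:=\sum_iM_i$ on $C$. For suitable numbers $\alpha_i,\gamma_i$,
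$$L_i(z_t)=\left(t-\tfrac{i+1}N\right)\alpha_i,\qquad M_i(z_t)=\left(t-\tfrac iN\right)\gamma_i.$$
Evaluating \eqref{sandwich} at $x_i$ shows that $\alpha_i\ge0$. Evaluating it at $z_{-\varepsilon}$ shows that $\gamma_i\le c_N\alpha_i$, where $c_N=1+1/(N\varepsilon)$. It follows that $M_i(z_{1+\varepsilon})\le c_N^2L_i(z_{1+\varepsilon})$, and therefore
$$0\le(M^N-L^N)(z_{1+\varepsilon})\le(c_N^2-1)F(z_{1+\varepsilon})\to0.$$
The affine functions $M^N-L^N$ are nonnegative on a fixed ball around $z_{1+\varepsilon}$, so their gradients also tend to zero. Hence $L^N\to F$ pointwise on $C$, and $F$ is affine.

For every $y\in C$, the function $\phi-H(\cdot,y)$ is thus affine, with value $\phi(y)$ at $y$. Denoting its gradient by $\xi(y)$, we have
$$H(z,y)=\phi(z)-\phi(y)-\langle\xi(y),z-y\rangle.$$
Since $H\ge0$, the function $\phi$ is convex, hence continuous on $C$, and $\xi(y)\in\partial\phi(y)$. Condition \textbf{(H2)} now reads
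$$\langle z-y,\nabla_1d(y,x)-\xi(y)+\xi(x)\rangle\le H(y,x),\qquad z\in C.$$
Let $y\to x$. Then $H(y,x)\to0$ and $\nabla_1d(y,x)\to0$, while $z-y$ can range over a fixed ball around the origin. So $\xi(y)\to\xi(x)$. As $0\le H(y,x)\le\langle\xi(y)-\xi(x),y-x\rangle$, we conclude that $\phi$ is $C^1$ with $\nabla\phi=\xi$.

Finally, let $(d,H)\in\Phi(\bar C)$, let $z\in\bar C\setminus C$, and let $y$ lie strictly between $a$ and $z$. Use the construction above with $x=a$. Since $\alpha_i\ge0$ and \textbf{(H2)} holds at $z$, we have $L^N(y)\le L^N(z)\le H(z,a)$. Letting $N\to\infty$ gives $\phi(y)\le H(z,a)$. Now let $y\to z$.
\end{proof}

\begin{theorem}\label{cases}
Condition \textbf{(Hc)} holds at every point of $\bar C$ in each of the following cases.
\begin{description}
\item[\rm(i)] On $C\times C$,
$$H(z,x)\le c\|z-x\|^2+\sum_{j=1}^pB_{\omega_j}(l_j(z),l_j(x)).$$
Here $c\ge0$, $p\ge0$, the $l_j$ are affine and positive on $C$, and the $\omega_j$ are convex $C^2$ functions on $(0,\infty)$ with $\omega_j''(t)=O(t^{\alpha-2})$ as $t\downarrow0$, for some $\alpha>0$.
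\item[\rm(ii)] $H|_{C\times C}$ is definable, and $H(a,\cdot)$ is bounded on bounded subsets of $C$ for some $a\in C$.
\item[\rm(iii)] $\bar C$ is a polyhedron, $(d,H)\in\Phi(\bar C)$, $H|_{C\times C}$ is definable, and the structure is polynomially bounded.
\end{description}
Consequently, in these cases, if $C$, $V$, $g$ and $h$ are definable, every bounded sequence generated by either algorithm under \textbf{(A)} or \textbf{(B)} has finite length and converges to a critical point.
\end{theorem}

\begin{proof}
Let $U$ be an open ball centered at $\bar x\in\bar C$, and let $Q$ be a closed cube containing it.

(i) We may take $\alpha\in(0,1)$ rational. Let $P=Q\cap\{l_1\ge0,\dots,l_p\ge0\}$. For large $K$ we have $\omega_j''(t)\le K\alpha(1-\alpha)t^{\alpha-2}$ at all positive $t\in l_j(P)$. So the semialgebraic function $\psi=c\|\cdot\|^2-K\sum_jl_j^\alpha$ satisfies \textbf{(Hc)}.

(ii) Take $\phi$ from Theorem \ref{structure}. For $z,x\in C$,
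$$\langle\nabla\phi(x),z-a\rangle=H(a,x)-H(z,x)+\phi(z)\le H(a,x)+\phi(z).$$
Letting $z$ range over a small closed ball around $a$, we see that $\nabla\phi$ is bounded on $C\cap U$. Hence
$$\psi(z)=\sup_{x\in C\cap U}\{\phi(x)+\langle\nabla\phi(x),z-x\rangle\}$$
is definable, convex and Lipschitz on $P=Q$. It equals $\phi$ on the open set $C\cap U$, so \textbf{(Hc)} holds with equality.

(iii) Let $P=\bar C\cap Q$, and let $\psi$ be the restriction to $P$ of the extension in Theorem \ref{structure}. It is definable, convex, finite and lower semicontinuous. A finite convex function on a polytope is upper semicontinuous \cite[Theorem 10.2]{Rock}. Thus $\psi$ is continuous, and it is H\"older continuous by Lemma \ref{omin}(iii). Again \textbf{(Hc)} holds with equality.
\end{proof}

Case (i) contains all the distances of Remark \ref{examples}, including those with nondefinable $\varphi$. Their induced distances dominate a positive multiple of $\|z-x\|^2$ on bounded sets. So, for bounded sequences of Algorithm 2, condition \textbf{(B)} holds with any bounded, nonsummable step sizes.

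For curved sets, Bregman distances meet an obstruction. Pauwels \cite{Pauwels} showed that a continuous Legendre kernel on a compact convex set can have the sequential property defining $\Phi_+(\bar C)$ only if the set is a polytope. General proximal distances avoid this obstruction. The construction below borrows its quadratic weight from \cite{ATB} and gives a partial converse to Theorem \ref{structure}.

\begin{proposition}\label{exist}
Let $C\ne\R^n$ and $R(x):=\operatorname{dist}(x,\R^n\setminus C)$. There is a concave $C^1$ function $b:C\to(0,\infty)$ that tends to zero at every boundary point. Given any such $b$, and any $1$-strongly convex $C^1$ function $\phi$ on $C$, put
$$d(y,x)=B_\phi(y,x)+\frac{R(x)^2}2\,\vartheta\!\left(\frac{b(y)}{b(x)}\right),\qquad\vartheta(t)=\int_t^1\frac{(1-r)_+^2}r\,dr,$$
for $y\in C$, and $d(y,x)=+\infty$ otherwise. Then $(d,B_\phi)\in\Phi(C)$. For $\phi=\frac12\|\cdot\|^2$, the pair belongs to $\Phi_+(\bar C)$ and satisfies \textbf{(Hc)} everywhere.
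\end{proposition}

\begin{proof}
The function $R$ is concave and $1$-Lipschitz on $C$. Set
$$b(x)=\sup_{y\in C}\left\{R(y)-4\|x-y\|^2/R(y)\right\}.$$
The expression in braces is jointly concave, so $b$ is concave, and $b\ge R$. The expression is negative unless $\|x-y\|\le R(y)/2$, which forces $\frac23R(x)\le R(y)\le2R(x)$. Hence the supremum is attained and $b\le2R$. At each point, $b$ is then touched from below by a smooth function. Being concave, it is differentiable and hence $C^1$.

Now take any $b$ as in the statement. The function $\vartheta$ is nonnegative, convex, nonincreasing and $C^1$, with $\vartheta(1)=0$ and $\vartheta(0+)=+\infty$. It follows that $d$ is a proximal distance. Let $x,y,z\in C$ and $t=b(y)/b(x)$. Since $b$ is concave and positive on the open ball of radius $R(x)$ around $x$, we have $(1-t)_+\le\|y-x\|/R(x)$. Also $-\langle\nabla b(y),z-y\rangle\le b(y)-b(z)\le b(y)$. Therefore
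\begin{align*}
\langle z-y,\nabla_1d(y,x)\rangle
&=\langle z-y,\nabla\phi(y)-\nabla\phi(x)\rangle-\frac{R(x)^2(1-t)_+^2}{2b(y)}\langle\nabla b(y),z-y\rangle\\
&\le\langle z-y,\nabla\phi(y)-\nabla\phi(x)\rangle+\tfrac12\|y-x\|^2\\
&\le\langle z-y,\nabla\phi(y)-\nabla\phi(x)\rangle+B_\phi(y,x)=B_\phi(z,x)-B_\phi(z,y).
\end{align*}
For $\phi=\frac12\|\cdot\|^2$ this extends to $z\in\bar C$ by continuity, and Theorem \ref{cases}(i) applies.
\end{proof}

Thus every definable open convex set carries an interior method to which Theorem \ref{main} applies, with $\nu=1$ in \textbf{(B)}. On the cone of positive definite $p\times p$ matrices one can take $R(X)=\lambda_{\min}(X)$ and $b(X)=(\det X)^{1/p}$.

Our last result shows that \textbf{(Hc)} cannot be replaced by membership in $\Phi_+(\bar C)$.

\begin{proposition}\label{counter}
Let $C=(0,\infty)^2\times\R$ and $V=\R^3$. There are $(d,H)\in\Phi_+(\bar C)$ and strongly convex $C^2$ functions $g,h$, definable in $\R_{\exp}$ and with $f\ge0$, for which Algorithm 2 with $\lambda_k=1$ generates a bounded sequence that does not converge.
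\end{proposition}

\begin{proof}
Write $x=(t_1,t_2,y)$. Let $\chi\ge0$ be a semialgebraic $C^2$ function equal to $1$ on $[-\frac12,\frac12]^3$ and supported in $[-\frac34,\frac34]^3$. Put $f=\chi\cdot(|t_1|^{3+y}+|t_2|^{3-y})$ on the latter cube, and $f=0$ elsewhere. Then $f$ is $C^2$. Take $g=\frac K2\|\cdot\|^2$ and $h=g-f$, with $K>0$ so large that $h$ is strongly convex.

We shall use $d=H=B_\phi$, where $\phi=\phi_1(t_1)+\phi_2(t_2)+y^2/2$. Algorithm 2 then reads
\begin{equation}\label{rec}
\nabla\phi(x^k)-\nabla\phi(x^{k+1})=\nabla f(x^k)-K(x^k-x^{k+1}).
\end{equation}
We choose the sequence first and the kernel afterwards. The symbol $\asymp$ means equality up to positive bounded factors. For large real $k$, put
$$y(k)=\tfrac14\sin\log\log k,\qquad A_2(k)=\frac{1+K}{k\log k},\qquad A_1(k)=A_2(k)+(1+K)(y(k+1)-y(k)).$$
With $J(k)=(1+K)(1+\frac14\cos\log\log k)$, we have $A_1\sim J/(k\log k)$ and $A_1'\sim-J/(k^2\log k)$. Thus $A_i\asymp1/(k\log k)$ and $A_i'/A_i\sim-1/k$ for $i=1,2$.

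Let $p_1=3+y$ and $p_2=3-y$, and define $a_i(k)>1$ by $a_ie^{-p_ia_i}=A_i$. Then $a_i\sim(\log k)/p_i$, and differentiation gives
$$(p_i-1/a_i)a_i'=-A_i'/A_i-p_i'a_i,\qquad|p_i'a_i|\le\frac{1+o(1)}{11k}.$$
So $a_i'\asymp1/k$. Hence, for large $k$, the function $t_i=e^{-a_i}$ decreases to zero, with $t_i(k)\le k^{-1/4}$ and $t_i(k)-t_i(k+1)\asymp t_i(k)/k$.

Let $x^k=(t_1(k),t_2(k),y(k))$ for integers $k\ge k_0$, with $k_0$ large. This sequence is bounded and does not converge. Since $\partial_yf(x^k)=A_2(k)-A_1(k)$, the third component of \eqref{rec} holds. The first two components of its right-hand side are
$$c_{i,k}=\frac{p_i(k)A_i(k)}{a_i(k)t_i(k)}-K(t_i(k)-t_i(k+1))\asymp\frac1{t_i(k)\,k\log^2k}.$$
Define a continuous function $\phi_i'$ as follows: $\phi_i'(t)=t-t_i(k_0)$ for $t\ge t_i(k_0)$, and $\phi_i'$ is affine on $[t_i(k+1),t_i(k)]$ with increment $c_{i,k}$. Then \eqref{rec} holds.

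The function $\phi_i'$ is strictly increasing, and $\phi_i'(0+)=-\infty$ because $\sum_kc_{i,k}=\infty$. On the other hand,
$$\int_0^{t_i(k_0)}|\phi_i'|\le\sum_kt_i(k)c_{i,k}<\infty.$$
So $\phi_i$ is continuous and strictly convex on $[0,\infty)$, quadratic for large $t$, and $t\phi_i'(t)\to0$ as $t\downarrow0$. These properties and the three-point identity give $(B_\phi,B_\phi)\in\Phi_+(\bar C)$.
\end{proof}

\section{Conclusions}\label{concl}

For definable problems satisfying \textbf{(Hc)}, the convergence theorem of \cite{Sousa} holds without convexity of $f$ or differentiability of $h$, and it comes with finite length and rates. The proof involves $d$ only through the optimality condition \eqref{opt} and the comparison \eqref{compare}. This is why Bregman and non-Bregman distances are handled together.

Theorem \ref{main} does not contain the nondefinable, strongly convex instances of \cite[Theorem 3.2]{Sousa}, nor the instances where \textbf{(Hc)} fails. Also, the objective in Proposition \ref{counter} is not semialgebraic. We have not determined whether $(d,H)\in\Phi_+(\bar C)$ alone suffices for semialgebraic problems.

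\begin{thebibliography}{99}

\bibitem{ABB} F. Alvarez, J. Bolte, O. Brahic, Hessian Riemannian gradient flows in convex programming, SIAM J. Control Optim. 43 (2004), 477--501.

\bibitem{ABS} H. Attouch, J. Bolte, B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, Math. Program. 137 (2013), 91--129.

\bibitem{AT} A. Auslender, M. Teboulle, Interior gradient and proximal methods for convex and conic optimization, SIAM J. Optim. 16 (2006), 697--725.

\bibitem{ATB} A. Auslender, M. Teboulle, S. Ben-Tiba, Interior proximal and multiplier methods based on second order homogeneous kernels, Math. Oper. Res. 24 (1999), 645--668.

\bibitem{BanertBot} S. Banert, R. I. Bo\c t, A general double-proximal gradient algorithm for d.c.\ programming, Math. Program. 178 (2019), 301--326.

\bibitem{BDLM} J. Bolte, A. Daniilidis, O. Ley, L. Mazet, Characterizations of \L ojasiewicz inequalities: subgradient flows, talweg, convexity, Trans. Amer. Math. Soc. 362 (2010), 3319--3363.

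\bibitem{CFS} H. Chen, J. Fan, A. M.-C. So, A unified framework for iterate convergence of Bregman proximal methods, arXiv:2608.05536 (2026).

\bibitem{CLS} H. Chen, J. Li, A. M.-C. So, Spurious stationarity and hardness results for Bregman proximal-type algorithms, arXiv:2404.08073 (2024).

\bibitem{ChenSo} H. Chen, A. M.-C. So, On the iterate convergence of Bregman projected gradient method, arXiv:2608.05035 (2026).

\bibitem{CLSS} J. X. Cruz Neto, J. O. Lopes, P. S. M. Santos, J. C. O. Souza, An interior proximal linearized method for DC programming based on Bregman distance or second-order homogeneous kernels, Optimization 68 (2019), 1305--1319.

\bibitem{DingToh} K. Ding, K.-C. Toh, On exploration of an interior mirror descent flow for stochastic nonconvex constrained problem, arXiv:2507.15264 (2025).

\bibitem{DM} L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996), 497--540.

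\bibitem{Kurdyka} K. Kurdyka, On gradients of functions definable in o-minimal structures, Ann. Inst. Fourier 48 (1998), 769--783.

\bibitem{LPT} T. Liu, T. K. Pong, A. Takeda, A refined convergence analysis of pDCA$_e$ with applications to simultaneous sparse recovery and outlier detection, Comput. Optim. Appl. 73 (2019), 69--100.

\bibitem{Pauwels} E. Pauwels, On the nature of Bregman functions, arXiv:2302.02689 (2023).

\bibitem{Rock} R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

\bibitem{Sousa} V. L. de Sousa J\'unior, An interior subgradient and a proximal linearized method for DC programming, arXiv:2003.04182 (2020).

\bibitem{YHT} L. Yang, J. Hu, K.-C. Toh, An inexact Bregman proximal difference-of-convex algorithm with two types of relative stopping criteria, arXiv:2406.04646 (2024).

\end{thebibliography}

\end{document}
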